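# When MoM Becomes a Measure: Sub-Gaussian and Dimension-Free Robust Estimation in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

For the mean of a random vector, Median-of-Means (MoM) methods achieve sub-Gaussian deviations and a dimension-free resistance to outliers in polynomial time. We prove the corresponding theorem for the whole distribution, in the quadratic Wasserstein distance. Given $n$ observations from $\mu$, of which $n_{\mathcal O}$ are adversarial, our algorithm selects a subsample. With probability $1-\delta$, its error is at most a universal constant times the error of the clean empirical measure plus $\sigma\sqrt{(n_{\mathcal O}+\log(2/\delta))/n}$. Here $\sigma^2$ is the Poincaré constant of $\mu$, which need not be known. The algorithm also withstands the corruption of entire blocks, and in the minimax sense a corrupted block costs no more than a single outlier. We give matching lower bounds, a sharp dependence on the outliers for the 1-Wasserstein distance, and a guarantee for every distribution with a finite second moment.

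## 1 Introduction

Statistical applications of Optimal Transport usually replace an unknown distribution by its empirical measure. One outlier can move this measure arbitrarily far in Wasserstein distance. Even on clean data, sub-Gaussian deviations of its quadratic Wasserstein error are tied to Talagrand's transport inequality [14], and they fail for the exponential law.

For the mean, both defects can be repaired. MoM estimators achieve the expected error of the sample mean, plus a term that involves only the largest variance of a linear functional [2]. They can be computed in polynomial time [4, 7]. Staerman et al. [1] brought this idea to Optimal Transport by inserting a MoM in the Kantorovich–Rubinstein formula. They obtained the rate $n^{-1/(d+2)}$ for bounded inliers and a vanishing fraction of outliers, and approximated their estimator by a neural heuristic. They refer to a "MoM measure" by an acknowledged abuse of language, since the median is not linear. We ask whether an actual measure, efficiently computable, can deliver the full MoM guarantee.

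Later work leaves this question open. The estimator of [3] for general norms has no efficient implementation, and the quadratic Wasserstein distance is not a norm. Nietert et al. [8] project onto a known class of distributions, with an error governed by its resilience. Together with the transport–variance inequality of [15], this gives a dimension-free population bound on a known Poincaré class, but no polynomial-time algorithm. The efficient filters of [9, 10] treat the 1-Wasserstein loss under moment assumptions, and their contamination error carries a factor $\sqrt d$. The sample selection method of [11] requires a structured contamination. Efficient learning from corrupted blocks has been studied for total variation and related norms [12, 13].

We make three contributions.

- We construct a MoM measure whose deviation and contamination terms depend on $\mu$ only through its Poincaré constant. For individual outliers, the bound has no extra logarithm and no dimensional constant.
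- We compute it in polynomial time. The main tool is a semidefinite relaxation of the Kantorovich potentials that loses nothing in the dimension.
- We determine the minimax rate on Poincaré classes up to universal constants, jointly in the sample size, the dimension, the confidence level and the number of corrupted blocks.

## 2 Background and preliminaries

All probability measures have a finite second moment, and $\alpha f=\int f\,d\alpha$. The letters $C,c$ denote positive universal constants, which may change from line to line.

### 2.1 Wasserstein Distance

Let $\mathcal W_p(\alpha,\beta)^p$ be the minimum of $\mathbb E\|X-Y\|^p$ over couplings of $\alpha$ and $\beta$, and write $\mathcal W=\mathcal W_2$. Let $\hat\mu_m$ be the empirical measure of $m$ clean observations from $\mu$, and set
$$r_m=\big(\mathbb E\,\mathcal W(\hat\mu_m,\mu)^2\big)^{1/2},\qquad \bar r_n=\max_{m\le n}\,(m/n)^{1/5}r_m .$$
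If $r_m\le Am^{-1/k}$ for all $m$ and some $k\ge5$, then $\bar r_n\le An^{-1/k}$.

The Poincaré constant $\sigma(\mu)^2\in[0,\infty]$ is the least constant such that
$$\operatorname{Var}_\mu f\le\sigma(\mu)^2\,\mu\|\nabla f\|^2\qquad\text{for all } f\in C_c^\infty(\mathbb R^d).$$
By truncation, the inequality extends to all smooth $f$. The constant does not increase under tensor powers or 1-Lipschitz images, and centered 1-Lipschitz functions have sub-exponential norm at most $C\sigma(\mu)$ [18]. The output of an $L$-Lipschitz generator with standard Gaussian input has $\sigma\le L$. Isotropic log-concave laws have $\sigma^2\le C\log(2d)$ [16].

For general $\mu$ we use the local modulus
$$\Omega(\mu,t)=\sup\big\{\mathcal W((1+h)\mu,\mu):\ |h|\le1,\ \mu h=0,\ \mu h^2\le t\big\}.$$

### 2.2 Median-of-Means

Fix a partition of $\{1,\dots,n\}$ into $K$ blocks of size $B=n/K$. Let $P_k$ be the empirical measure of the observations in block $k$. The classical MoM returns the median of the numbers $P_kf$. We reweight the blocks instead. For nonzero $w\in[0,1]^K$ and a vector-valued map $\Phi$, put
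$$|w|=\sum_kw_k,\qquad P_w=\frac1{|w|}\sum_kw_kP_k,\qquad V_w(\Phi)=\frac1{|w|}\sum_kw_k\|P_k\Phi-P_w\Phi\|^2 .$$
Sets of blocks are identified with their indicator vectors.

## 3 When MoM becomes a measure

**Assumption 1.** The clean sample $X_1^\circ,\dots,X_n^\circ$ is i.i.d. from $\mu$ on $\mathbb R^d$. An adversary, possibly randomized, inspects it and rewrites at most $K_{\mathcal O}$ blocks, producing $X_1,\dots,X_n$. The confidence level satisfies $\delta\in(0,1/8]$ and
$$\varepsilon:=\frac{2K_{\mathcal O}+C_0\log(2/\delta)}K\le\frac1{20},$$
where $C_0\ge2$ is a universal constant fixed in Section A.4. We write
$$t=\frac{K_{\mathcal O}+\log(2/\delta)}n .$$

For $B=1$ this is the strong contamination model with $n_{\mathcal O}=K_{\mathcal O}$ outliers. For $B>1$ the blocks may be data sources, some of which are untrusted.

### 3.1 Critics and estimator

**Definition 2.** Fix a scale $\rho>0$ and a probability measure $\alpha$.

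- The class $\mathcal S_\rho(\alpha)$ consists of the real functions $f$ such that $\nabla f$ is $1/\rho$-Lipschitz and $\alpha\|\nabla f\|^2\le1$.
- The class $\mathcal V_\rho(\alpha)$ consists of the locally Lipschitz maps $\Phi$, with values in any Euclidean space, such that $\|\nabla\Phi\|_{\rm HS}\le u$ Lebesgue-a.e. for some $1/\rho$-Lipschitz function $u\ge0$ with $\alpha u^2\le1$.

We call $u$ an envelope of $\Phi$. Clearly $\mathcal S_\rho(\alpha)\subset\mathcal V_\rho(\alpha)$.

The first class linearizes $\mathcal W$ at scale $\rho$. The next statement is a variant of the classical comparison with the $\dot H^{-1}$ norm [22], and it remains valid for mutually singular measures.

**Proposition 3.** With $W=\mathcal W(\alpha,\beta)$,
$$\frac14\min\Big\{W,\frac{W^2}\rho\Big\}\le\sup_{f\in\mathcal S_\rho(\alpha)}(\beta f-\alpha f)\le W+\frac{W^2}{2\rho}.$$

The second class is our relaxation. The usual relaxation by Lipschitz maps into a Hilbert space contains the identity, whose variance under a standard Gaussian is $d$. The Hilbert–Schmidt constraint keeps every variance below $\sigma(\alpha)^2$. It has to be enforced on the whole space, because $\mu$ is unknown.

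**Definition 4.** The *MoM measure* is $\hat\mu_{\rm MoM}=P_S$, where $S$ is the set of blocks returned by Algorithm 1 below.

The algorithm lowers the weights of the blocks until no critic varies much from block to block. Its only parameter is $\varepsilon$.

### 3.2 Theoretical guarantees

All statements are under Assumption 1. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance between observations. Put
$$R_n=r_n\quad\text{if }B=1,\qquad R_n=\min\{\bar r_n,\ r_n\sqrt{\log n}\}\quad\text{if }B>1 .$$

**Theorem 5.** The MoM measure is computed with a number of arithmetic operations polynomial in $n$, $d$ and $\log\Delta$. With probability at least $1-\delta$,
$$\mathcal W(\hat\mu_{\rm MoM},\mu)\le C\left(R_n+\sigma(\mu)\sqrt{\frac{K_{\mathcal O}+\log(2/\delta)}n}\right).$$
The last term may be replaced by the smaller quantity $\inf_\nu\{\mathcal W(\mu,\nu)+\sigma(\nu)\sqrt t\}$.

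Thus the Poincaré constant replaces Talagrand's constant, just as the variance replaces the sub-Gaussian constant for the scalar MoM. The bound counts corrupted blocks rather than corrupted points. If 2% of the sources are adversarial, the last term is of order $\sigma/\sqrt B$, which vanishes as the sources grow.

In the distance studied in [1], the same estimator has a better dependence on the outliers.

**Theorem 6.** Let $B=1$ and $\tau=n_{\mathcal O}/n$. With probability at least $1-2\delta$,
$$\mathcal W_1(\hat\mu_{\rm MoM},\mu)\le C\left(r_n+\sigma(\mu)\sqrt{\frac{\log(2/\delta)}n}+\sigma(\mu)\,\tau\log\frac1\tau\right).$$

For isotropic log-concave laws, the last term is at most $C\sqrt{\log(2d)}\,\tau\log(1/\tau)$. This improves on the rate $\sqrt d\,\tau\log(1/\tau)$, which is given for log-concave laws in [9] and described there as nearly optimal.

The next result needs no functional inequality.

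**Theorem 7.** For every $\mu$, with probability at least $1-\delta$,
$$\mathcal W(\hat\mu_{\rm MoM},\mu)\le C\sqrt{\log n}\,\big(r_n+\Omega(\mu,t)\big).$$

Say that an estimator *fails at level $x$* under $\mu$ if, for some admissible adversary, its error is at least $x$ with probability greater than $\delta$. The loss is $\mathcal W$ unless stated otherwise.

**Proposition 8.**

(i) For every $\mu$ there is $\mu'$, with $\mu/2\le\mu'\le3\mu/2$, such that every estimator fails under $\mu$ or under $\mu'$. The level is $c\,\Omega(\mu,t)$ if $K_{\mathcal O}=0$, and $c(K_{\mathcal O}/K)\,\Omega(\mu,t)$ otherwise. Moreover, $\liminf_{s\to0}\Omega(\mu,s)/\sqrt s\ge\sigma(\mu)$.

(ii) For each of the following levels, every estimator fails under some $\mu$ with $\sigma(\mu)\le1$:

- $c\sqrt t$;
- $c\,\tau\log(1/\tau)$ for the loss $\mathcal W_1$, where $\tau=K_{\mathcal O}/n$;
- $c\sqrt d\,n^{-1/d}$, provided that $d\ge5$ and $n\ge d^{d/2}$.

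Part (i) shows that the Poincaré constant is the right variance parameter at each individual distribution. It also shows that the second term of Theorem 7 is locally optimal up to $\sqrt{\log n}$, both on clean data and when a fixed fraction of the blocks is corrupted.

**Corollary 9.** Let $d\ge5$ and $n\ge d^{d/2}$. For every block size, the smallest $\mathcal W$-error that can be guaranteed with probability $1-\delta$ on the class $\{\sigma(\mu)\le\sigma\}$ is, up to universal constants,
$$\sigma\left(\sqrt d\,n^{-1/d}+\sqrt{\frac{K_{\mathcal O}+\log(2/\delta)}n}\right).$$
The MoM measure attains it without knowing $\sigma$.

## 4 Computing the MoM measure

### 4.1 Algorithm

**Proposition 10.** Suppose that the observations lie in $\mathbb R^{d'}$ and have diameter at most $2^L\rho$, where $L\ge0$ is an integer. Given $w$, one can compute $\Phi\in42\,\mathcal V_\rho(P_w)$ such that
$$\sup_{f\in\mathcal S_\rho(P_w)}V_w(f)\le2V_w(\Phi)+3\rho^2,$$
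in time polynomial in $n$, $2^{d'}$ and $L$.

A Johnson–Lindenstrauss embedding, which can be computed deterministically [20], reduces to $d'\le C\log n$. A linear embedding could inflate the Poincaré constant. The analysis therefore uses a Lipschitz extension of its restriction to the sample.

**Algorithm 1.** The universal constants $c_1,C_1$ are fixed in Section A.3. If all observations coincide, return all blocks.

1. Replace the observations by $z_1,\dots,z_n\in\mathbb R^{d'}$, with $d'\le C\log n$ and $\frac12\|X_i-X_j\|\le\|z_i-z_j\|\le\|X_i-X_j\|$.
2. Set $\rho\leftarrow\rho_0:=(c_1/n)\min_{z_i\ne z_j}\|z_i-z_j\|$.
3. Set $w\leftarrow(1,\dots,1)$. While $|w|\ge(1-2\varepsilon)K$:
   - compute $\Phi$ by Proposition 10;
   - if $V_w(\Phi)\le C_1\rho^2/\varepsilon$, **return** $S=\{k:w_k\ge1/2\}$;
   - otherwise set $a_k=\|P_k\Phi-P_w\Phi\|^2$ and $w_k\leftarrow w_k\big(1-a_k/\max_{l:w_l>0}a_l\big)$.
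4. Double $\rho$ and go back to step 3.

The weight update is the standard filter of [5, 6]. The minimax argument that produces a stable set in Section A.4 follows [6, 7]. Section A.5 uses the classical devices of Gaussian rounding and of multiscale chaining (see [23]). The new ingredients are the class $\mathcal V_\rho$, its control under sampling, and its semidefinite representation.

### 4.2 Application to distances and Wasserstein GANs

The output is a subsample, so any ordinary transport solver can be applied to it. Let $1\le p\le2$. For two contaminated samples, the triangle inequality gives
$$\big|\mathcal W_p(\hat\mu_{\rm MoM},\hat\nu_{\rm MoM})-\mathcal W_p(\mu,\nu)\big|\le\mathcal W_p(\hat\mu_{\rm MoM},\mu)+\mathcal W_p(\hat\nu_{\rm MoM},\nu).$$
Likewise, a generator law that minimizes $\mathcal W_p(\cdot,\hat\mu_{\rm MoM})$ over any model has excess error at most $2\mathcal W_p(\hat\mu_{\rm MoM},\mu)$. Since $\mathcal W_p\le\mathcal W$, the bounds of Section 3.2 apply to both problems.

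## 5 Conclusion and perspectives

The MoM guarantee for vectors extends to probability measures, with a subsample as estimator and the Poincaré constant as variance. The sampling term still suffers from the curse of dimensionality, as Proposition 8 shows it must. The exponent of our running time is large, and we make no claim of practical speed. We do not know whether the factor $\sqrt{\log n}$ can be removed from Theorem 7 in polynomial time, or whether $R_n$ can always be replaced by $r_n$ when $B>1$.

## References

[1] G. Staerman, P. Laforgue, P. Mozharovskyi, F. d'Alché-Buc. When OT meets MoM: robust estimation of Wasserstein distance. AISTATS, 2021.

[2] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

[3] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 2019.

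[4] S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[6] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[7] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.

[8] S. Nietert, R. Cummings, Z. Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237.

[9] S. Nietert, Z. Goldfeld, S. Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT, 2024.

[10] T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.

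[11] Y. Xu, Z. Chen, J. Huang. Wasserstein filtering: a sample selection method for robust distribution learning. arXiv:2608.13418.

[12] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.

[13] A. Jain, A. Orlitsky. A general method for robust learning from batches. arXiv:2002.11099.

[14] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 2009.

[15] Y. Liu. The Poincaré inequality and quadratic transportation-variance inequalities. *Electron. J. Probab.*, 2020.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[17] J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli*, 2020.

[18] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

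[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] L. Engebretsen, P. Indyk, R. O'Donnell. Derandomized dimensionality reduction with applications. SODA, 2002.

[21] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[22] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 2018.

[23] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

# Supplementary Material

## A Technical Proofs

All definitions are equivariant under dilations, so we often take $\rho=1$. We then write $\mathcal S,\mathcal V$ for $\mathcal S_1,\mathcal V_1$.

**Lemma 11.** Let $\Phi\in\mathcal V(\alpha)$ have envelope $u$, and let $W=\mathcal W(\alpha,\beta)$.

(a) We have $\|\Phi(x)-\Phi(y)\|\le\int_{[x,y]}u\le u(x)\|x-y\|+\frac12\|x-y\|^2$. Hence $\mathbb E\|\Phi(X)-\Phi(Y)\|\le W+W^2/2$ under an optimal coupling.

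(b) We have $\|u\|_{L^2(\beta)}\le1+W$, so $\Phi\in(1+W)\mathcal V(\beta)$. If $\beta\le2\alpha$, then $\Phi\in\sqrt2\,\mathcal V(\beta)$.

(c) We have $\alpha\|\Phi-\alpha\Phi\|^2\le\sigma(\alpha)^2$.

(d) If $\alpha=\Psi_\#\gamma$ with $\Psi$ 1-Lipschitz, then $\Phi\circ\Psi\in\mathcal V(\gamma)$.

(e) If $\Phi'\in\mathcal V(\alpha)$ and $\lambda\in[0,1]$, then $(\sqrt\lambda\,\Phi,\sqrt{1-\lambda}\,\Phi')\in\mathcal V(\alpha)$.

*Proof.* Mollification at radius $\eta$ gives smooth maps $\Phi_\eta$, converging locally uniformly to $\Phi$, with $\|\nabla\Phi_\eta\|_{\rm HS}\le u+\eta$ everywhere. Integration along a segment gives (a). The Poincaré inequality, summed over the coordinates, and Fatou's lemma give (c).

The chain rule gives $\|\nabla(\Phi_\eta\circ\Psi)\|_{\rm HS}\le u\circ\Psi+\eta$ a.e. This bound passes to the weak limit, which proves (d). Part (b) follows from Minkowski's inequality. For (e), use the 1-Lipschitz envelope $(\lambda u^2+(1-\lambda)u'^2)^{1/2}$. ∎

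### A.1 Proof of Proposition 3

The upper bound is Lemma 11(a).

An optimal coupling is concentrated on pairs $(x,y)$ with $y\in\partial\varphi(x)$, for a proper lower semicontinuous convex $\varphi$ [21]. Let $e(w)=\min_x\{\varphi(x)+\frac12\|x-w\|^2\}$ be its Moreau envelope. Both $e$ and $\frac12\|\cdot\|^2-e$ are convex, and $\nabla e(x+y)=y$ on these pairs.

Put $g(z)=\frac12e(2z)-\frac12\|z\|^2$. Both functions $\frac12\|\cdot\|^2\pm g$ are convex, so $\nabla g$ is 1-Lipschitz. At the midpoint $z=(x+y)/2$ we have $\nabla g(z)=(y-x)/2$. Expansion around $z$ yields
$$g(y)-g(x)\ge\tfrac14\|x-y\|^2,\qquad\|\nabla g(x)\|\le\|x-y\|.$$
The function $f=g/\max\{W,\rho\}$ therefore belongs to $\mathcal S_\rho(\alpha)$ and gives the lower bound. ∎

### A.2 Proof of Proposition 10

Take $\rho=1$ and write $P_w=\sum_ip_i\delta_{z_i}$. Let $D(x)=\min_i\|x-z_i\|$.

**The program.** For $0\le s\le L$, consider the nested grids of closed cubes of side $2^s/\lceil\sqrt{d'}\rceil$. Cubes of level $s$ have diameter at most $2^s$. Call such a cube *active* if it meets $\{D\le2^{s+1}\}$. For $s<L$, its parent is then active too.

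An active cube lies within distance $3\cdot2^s$ of a data point. The unit ball has volume at most $(2\pi e/d')^{d'/2}$, so each level has at most $25^{d'}n$ active cubes.

For each level $s$, assign an unknown vector $F_s(v)$ to each vertex $v$ of an active cube. Extend $F_s$ to these cubes by multilinear interpolation, and set $F_{L+1}=0$. Introduce also numbers $b_i\in[0,4^{L+1}]$ with $\sum_ip_ib_i\le1$. For every active cube $Q$ of level $s$, every vertex $v$ of $Q$ and every $i$, impose
$$\|\nabla(F_s|_Q)(v)\|_{\rm HS}^2\le3\big(b_i+\|v-z_i\|^2+4^s\big),\qquad\|F_s(v)-F_{s+1}(v)\|^2\le(12\cdot4^s)^2.\tag{1}$$
The objective is to maximize $V_w(F_0)$.

The objective and the constraints are linear in $b$ and in the Gram matrix of the unknown vectors. This is a semidefinite program of the announced size. Summing the second constraint over levels bounds all vectors by $C4^L$. The feasible set contains a ball of inverse polynomial radius around the point with Gram matrix $(c/d'^2)I$ and $b_i=1/2$. Hence the ellipsoid method finds, in polynomial time, a feasible point within $1$ of the optimum.

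**Every scalar critic gives a feasible point.** Let $f\in\mathcal S(P_w)$ and $b_i=\|\nabla f(z_i)\|^2$. Some $b_{i_0}$ is at most $1$, so all $b_i\le(1+2^L)^2\le4^{L+1}$. Normalize $f(z_{i_0})=0$ and set $F_s(v)=f(v)$.

A difference quotient along an edge at $v$ differs from the partial derivative at $v$ by at most half the side length. Thus
$$\|\nabla(F_s|_Q)(v)\|\le\|\nabla f(v)\|+2^{s-1}\le\sqrt{b_i}+\|v-z_i\|+2^{s-1},$$
which gives the first constraint.

For $x\in Q$ we have $F_s(x)=\mathbb Ef(U)$, where $U$ is a random vertex with mean $x$ and $\mathbb E\|U-x\|^2\le4^s/4$. Hence $|F_s-f|\le4^s/8$, which gives the second constraint for $s<L$. At level $L$, the vertices are within $4\cdot2^L$ of $z_{i_0}$, so $|f(v)|\le12\cdot4^L$.

Finally, $|F_0-f|\le1/8$ on the data. Therefore $V_w(f)$ is at most twice the computed value plus $3$.

**Every feasible point gives a vector critic.** Define $\Phi=F_0$ on $\{D\le1\}$ and $\Phi=0$ on $\{D\ge2^{L+1}\}$. On $\{2^s\le D\le2^{s+1}\}$, define
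$$\Phi=(1-\lambda)F_s+\lambda F_{s+1},\qquad\lambda=2^{-s}D-1 .$$
This map is locally Lipschitz and agrees with $F_0$ on the data.

On an active cube of level $s$, both $\nabla F_s$ and $F_s-F_{s+1}$ are multilinear. Their values are therefore convex combinations of their values at the vertices. By (1), for all $x$ in the cube and all $i$,
$$\|\nabla F_s(x)\|_{\rm HS}\le\sqrt3\big(\sqrt{b_i}+\|x-z_i\|+2^{s+1}\big),\qquad\|F_s(x)-F_{s+1}(x)\|\le12\cdot4^s .$$
On the $s$-th shell we have $\|\nabla\lambda\|\le2^{-s}$ and $2^s\le\|x-z_i\|$. It follows that $\|\nabla\Phi\|_{\rm HS}\le42u$ a.e., where
$$u(x)=\tfrac12\Big(1+\min_i\big\{\sqrt{b_i}+\|x-z_i\|\big\}\Big).$$
This function is 1-Lipschitz and satisfies $P_wu^2\le1$. ∎

### A.3 Analysis of the filter

Call $w\in[0,1]^K$ *heavy* if $|w|\ge(1-5\varepsilon)K$. A set $G$ of at least $(1-\varepsilon)K$ blocks is *$\rho$-stable* if
$$\frac1K\sum_{k\in G}\|P_k\Phi-\mu\Phi\|^2\le\frac{\rho^2}\varepsilon\qquad\text{for all }\Phi\in\mathcal V_\rho(\mu),\tag{2}$$
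$$\mathcal W(P_w,\mu)\le40\rho\qquad\text{for all heavy }w\text{ supported in }G.\tag{3}$$
Stability persists when $\rho$ increases.

**Lemma 12.** Algorithm 1 always runs in polynomial time. If a $\rho_*$-stable set $G$ exists, then either the algorithm stops at a scale $\rho\le2\rho_*$, or $P_S=P_{S\cap G}$. In both cases $\mathcal W(P_S,\mu)\le C\rho_*$.

*Proof.* Put $A=42\cdot41\sqrt2$ and $C_1=8A^2$.

**Running time.** Each update sets a new weight to zero, so there are at most $K$ updates per scale. Once $\rho$ exceeds the diameter of the data, every envelope is at most $2$ on their convex hull. Then $V_w(\Phi)\le(84\rho)^2$, and the algorithm returns. There are thus $O(\log(n\Delta))$ scales, and $2^{d'}\le n^C$.

**Reduction of dimension.** By Kirszbraun's theorem there is a 1-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^{d'}$ with $\Psi(X_i)=z_i$. By Lemma 11(d), the set $G$ remains stable for the embedded blocks and the measure $\Psi_\#\mu$. Until the last step we work with these images and keep the same notation.

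**The algorithm returns at any scale $\rho\ge\rho_*$ that it reaches.** Take $\rho=1$. We show that each update preserves
$$\sum_{k\in G}(1-w_k)\le\sum_{k\notin G}(1-w_k).\tag{4}$$
Under (4), the vector $w'=w\mathbf 1_G$ satisfies $|w'|\ge(1-2\varepsilon)K$. Hence the loop condition holds, and $P_{w'}\le2P_w$. Lemma 11(b) and (3) give $\Phi\in A\,\mathcal V(\mu)$.

Let $p=w/|w|$. Decomposing around the mean $P_{w'}\Phi$ and using (2),
$$\sum_{k\in G}p_ka_k\le\frac{2A^2}\varepsilon+p(G)\|P_{w'}\Phi-P_w\Phi\|^2\le\frac{2A^2}\varepsilon+\frac{p(G^c)}{p(G)}V_w(\Phi).$$
The second inequality applies Cauchy–Schwarz to the identity
$$p(G)(P_{w'}\Phi-P_w\Phi)=-\sum_{k\notin G}p_k(P_k\Phi-P_w\Phi).$$
If an update occurs, each of the two terms is at most $V_w(\Phi)/4$. The update then removes no more weight from $G$ than from $G^c$, so (4) is preserved. The loop can therefore end only by returning.

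**The certificate.** When the algorithm returns at scale $\rho$, Proposition 10 gives
$$V_w(f)\le C\rho^2/\varepsilon\qquad\text{for all }f\in\mathcal S_\rho(P_w).\tag{5}$$
Since $|S^c|\le4\varepsilon K$, the indicators of $S$ and $S\cap G$ are heavy and at most $2w$. Let $q$ be the uniform probability vector on either set. Both $p$ and $q$ are within $10\varepsilon$ of the uniform vector on all blocks in $\ell_1$, and $q\le3p$. Thus
$$|q_k-p_k|\le2p_k,\qquad\|q-p\|_1\le20\varepsilon,\qquad\sum_{k:\,p_k>0}\frac{(q_k-p_k)^2}{p_k}\le40\varepsilon.\tag{6}$$
By Cauchy–Schwarz, $|P_qf-P_wf|\le C\rho$ on $\mathcal S_\rho(P_w)$. Proposition 3 then gives $\mathcal W(P_S,P_{S\cap G})\le C_2\rho$ for a universal constant $C_2$.

**Conclusion.** If $\rho_*\ge\rho_0$, the algorithm stops at some $\rho\le2\rho_*$. Otherwise it stops at $\rho_0$.

If $P_S\ne P_{S\cap G}$, their masses at some atom differ by at least $n^{-2}$, so their distance is at least $\rho_0/c_1$. With $c_1=1/(2C_2)$, stopping at $\rho_0$ therefore forces $P_S=P_{S\cap G}$.

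Returning to the original points at most doubles the distance between these two measures. We conclude by applying (3) to $S\cap G$ in $\mathbb R^d$. ∎

### A.4 Existence of a stable set

Take $\rho=1$. Let $\xi_k$ be the empirical measure of the *clean* block $k$ minus $\mu$. Put $T=1/\varepsilon$ and $\psi(x)=\min\{x,T\}^2/T$. We use the norm
$$\|g\|_{(t)}=\inf_{g=a+b}\big\{\sqrt t\,\|a\|_{L^2(\mu)}+\|b\|_{L^1(\mu)}\big\}=\sup\big\{\mu(gh):|h|\le1,\ \mu h^2\le t\big\}.$$
The equality is the duality between $L^2+L^1$ and $L^2\cap L^\infty$, and the norm depends only on $|g|$. Define
$$\mathsf D=\sup_{\Phi\in\mathcal V(\mu)}\big\|\,\|\Phi-\mu\Phi\|\,\big\|_{(t)},\qquad\mathsf R=\mathbb E\sup_{\Phi\in\mathcal V(\mu)}\frac1K\sum_k\Big(\psi(\|\xi_k\Phi\|)-\mathbb E\psi(\|\xi_k\Phi\|)\Big).$$
Suprema may be restricted to countable families that are dense for locally uniform convergence.

We use the symmetrization, desymmetrization and contraction inequalities [19, Ch. 11]. We also use the following consequence of Bousquet's inequality [19, Ch. 12]. Let $Z$ be the supremum of the centered averages of $K$ i.i.d. variables over a class of functions with $|g|\le T$ and $\mathbb Eg^2\le T$. Then, with probability at least $1-e^{-x}$,
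$$Z\le2\,\mathbb EZ+C\big(\sqrt{Tx/K}+Tx/K\big).\tag{7}$$

**Lemma 13.** There are universal constants $C_0$ and $\theta>0$ with the following property. If $\mathsf D$, $\mathsf R$ and $r_n$ are at most $\theta$, then a 1-stable set exists with probability at least $1-\delta$.

*Proof.* For $x=\log(2/\delta)$ we have $Tx/K\le1/C_0$. Fix $C_0$ so that the last term of (7) is at most $1/10$. We then take $\theta$ small enough for the inequalities below.

**One critic.** Since $\mathsf D\le\theta$, we can write $\Phi-\mu\Phi=U+U'$ with $\sqrt t\,\|U\|_{L^2(\mu)}+\|U'\|_{L^1(\mu)}\le2\theta$. Then
$$\mathbb E\|\xi_kU\|^2\le\frac{4\theta^2}{tB}\le4C_0\theta^2T,\qquad\mathbb E\|\xi_kU'\|\le4\theta .$$
The function $\phi(x)=\min\{x^2/T,x\}$ dominates $\psi$, and $\phi(x+y)\le4x^2/T+2y$ for $x,y\ge0$. Hence
$$\mathbb E\phi(\|\xi_k\Phi\|)\le16C_0\theta^2+8\theta\le1/100.\tag{8}$$

**All critics.** Let $\kappa$ denote clipping to $[-T,T]$, and let $f\in\mathcal S(\mu)$. Since $\mathbb E\xi_kf=0$, inequality (8) gives $|\mathbb E\kappa(\xi_kf)|\le1/100$. It also shows that $\kappa(\xi_kf)$ and $\psi(\|\xi_k\Phi\|)$ have second moment at most $T$.

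By symmetrization, contraction and desymmetrization, the expected supremum of the centered averages of $\kappa(\xi_kf)$ is at most
$$4\,\mathbb E\sup_{f\in\mathcal S(\mu)}|\hat\mu_nf-\mu f|\le4(r_n+r_n^2/2)\le6\theta .$$
Two applications of (7) show that, with probability at least $1-\delta$,
$$\sup_{\Phi\in\mathcal V(\mu)}\frac1K\sum_k\psi(\|\xi_k\Phi\|)\le\frac14,\qquad\sup_{f\in\mathcal S(\mu)}\frac1K\sum_k\kappa(\xi_kf)\le1.\tag{9}$$

**Choice of $G$.** On this event, for each $\Phi$, at most $\varepsilon K/4$ blocks have $\|\xi_k\Phi\|>T$. The squared norms of the other blocks sum to at most $KT/4$.

By Lemma 11(e), the vectors $(\|\xi_k\Phi\|^2)_{k\le K}$ form a convex set. The minimax theorem therefore provides a single $v\in[0,1]^K$ such that
$$|v|\ge(1-\varepsilon/4)K,\qquad\sum_kv_k\|\xi_k\Phi\|^2\le KT/4\quad\text{for all }\Phi\in\mathcal V(\mu).$$
Let $G$ be the set of uncorrupted blocks with $v_k\ge1/2$. Then $|G^c|\le\varepsilon K/2+K_{\mathcal O}\le\varepsilon K$, and (2) holds.

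Let $w$ be heavy and supported in $G$, and let $f\in\mathcal S(\mu)$. The inequality $x\le\kappa(x)+x^2/T$, together with (2) and (9), gives
$$\frac1K\sum_kw_k\,\xi_kf\le1+5\varepsilon T+1=7 .$$
Thus $P_wf-\mu f\le10$, and Proposition 3 gives (3). ∎

### A.5 Proofs of Theorems 5 and 7

**Lemma 14.** At scale $\rho=1$:

(i) if $\mathcal W(\mu,\nu)\le1$, then $\mathsf D\le3\,\mathcal W(\mu,\nu)+2\sigma(\nu)\sqrt t$;

(ii) if $r_n\le1$ and $\Omega(\mu,t)\le1$, then $\mathsf D\le C\sqrt{\log n}\,(r_n+\Omega(\mu,t))$;

(iii) if $R_n\le1$, then $\mathsf R\le CR_n$.

The lemma implies both theorems. Let $\rho_*$ be a sufficiently large universal multiple of the claimed bound, and rescale so that $\rho_*=1$. Since $r_n\le R_n\le r_n\sqrt{\log n}$, Lemma 14 gives $\mathsf D,\mathsf R,r_n\le\theta$. Lemmas 13 and 12 then conclude. If the claimed bound is zero, $\mu$ is a Dirac mass and the uncorrupted blocks are stable at every scale.

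*Proof of (i).* Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$. Then
$$\|\Phi(X)-\mu\Phi\|\le\|\Phi(Y)-\nu\Phi\|+\|\Phi(X)-\Phi(Y)\|+\|\nu\Phi-\mu\Phi\|.$$
By Lemma 11, the first term has $L^2$ norm at most $2\sigma(\nu)$. Each of the other two has $L^1$ norm at most $\frac32\mathcal W(\mu,\nu)$. Multiply by $|h(X)|$ and use the dual formula for the norm.

*Gaussian rounding.* For a standard Gaussian vector $g$, put $f_g=\langle g,\Phi\rangle$. Recall that $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle g,v\rangle|$.

Let $\mathcal Y$ be a set of at most $n$ points. Let $L_g$ be the largest ratio $|f_g(x)-f_g(y)|/\|\Phi(x)-\Phi(y)\|$ on $\mathcal Y$, with $0/0=0$. Then $\mathbb EL_g\le C\sqrt{\log n}$.

Let $d_u(x,y)$ be the infimum of $\int u$ over polygonal paths from $x$ to $y$. By Lemma 11(a), $f_g$ is $L_g$-Lipschitz for $d_u$ on $\mathcal Y$. Its extension $\tilde f_g=\min_{y\in\mathcal Y}\{f_g(y)+L_gd_u(\cdot,y)\}$ has gradient bounded by $L_gu$ a.e. Thus
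$$\tilde f_g=f_g\ \text{on }\mathcal Y,\qquad\tilde f_g\in L_g\mathcal V(\mu).\tag{10}$$

*Proof of (ii).* Choose $\beta$ supported on a set $\mathcal Y$ of at most $n$ points, with $\mathcal W(\beta,\mu)\le r_n$. Coupling $\mu$ with $\beta$ and using (10) and Lemma 11(a), we obtain
$$\mathbb E_g\|f_g-\tilde f_g\|_{L^1(\mu)}\le\tfrac32r_n(1+\mathbb EL_g).$$
If $|h|\le1$ and $\mu h^2\le t$, then $(h-\mu h)/2$ is admissible in the definition of $\Omega(\mu,t)$. Lemma 11(a) therefore gives $\|\tilde f_g-\mu\tilde f_g\|_{(t)}\le3L_g\,\Omega(\mu,t)$. By Jensen's inequality,
$$\big\|\,\|\Phi-\mu\Phi\|\,\big\|_{(t)}\le\sqrt{\pi/2}\ \mathbb E_g\|f_g-\mu f_g\|_{(t)}\le C\sqrt{\log n}\,\big(\Omega(\mu,t)+r_n\big).$$

*Proof of (iii).* Suppose first that $B=1$. The function $\psi(\|\Phi-\mu\Phi\|)$ changes by at most $2\|\Phi(x)-\Phi(y)\|$ between $x$ and $y$. Lemma 11(a), applied to $\mu$ and $\hat\mu_n$, gives $\mathsf R\le3r_n$.

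Now let $B>1$, and let $s_k$ be independent random signs. Symmetrization and contraction give
$$\mathsf R\le4\,\mathbb E\sup_\Phi\frac1K\sum_ks_k\|\xi_k\Phi\|.$$

Let $\beta$ be finitely supported, with $\mathcal W(\beta,\mu)\le2R_n$. Draw i.i.d. pairs $(X_i^\circ,Y_i)$ from an optimal coupling. Let $\zeta_k$ be the empirical measure of the $Y_i$ in block $k$ minus $\beta$, and let $\hat\beta_n$ be the empirical measure of all the $Y_i$. With $H^2=\frac1n\sum_i\|X_i^\circ-Y_i\|^2$, Lemma 11(a,b) gives, for all $\Phi\in\mathcal V(\mu)$,
$$\frac1n\sum_i\|\Phi(X_i^\circ)-\Phi(Y_i)\|\le\big(1+\mathcal W(\hat\mu_n,\mu)\big)H+H^2/2 .$$
Consequently
$$\mathbb E\sup_\Phi\frac1K\sum_k\|\xi_k\Phi-\zeta_k\Phi\|\le CR_n.\tag{11}$$

Let $[\,\cdot\,]$ be a seminorm on real functions on the support of $\beta$, vanishing only on constants. Write $\|\zeta_k\Phi\|=\sqrt{\pi/2}\,\mathbb E_g|\zeta_kf_g|$ and factor out $[f_g]$. Contraction and desymmetrization then give
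$$\mathbb E\sup_\Phi\frac1K\sum_ks_k\|\zeta_k\Phi\|\le C\,\Big(\sup_\Phi\mathbb E_g[f_g]\Big)\Big(\mathbb E\sup_{[f]\le1}|\hat\beta_nf-\beta f|\Big).\tag{12}$$
It remains to choose $\beta$ and the seminorm so that the right side is at most $CR_n$.

**Case $R_n=r_n\sqrt{\log n}$.** Take $\beta$ as in (ii). Let $[\,\cdot\,]$ be the gauge of the restrictions to $\mathcal Y$ of the real-valued members of $\mathcal V(\mu)$. The first factor in (12) is at most $C\sqrt{\log n}$ by (10). The second is at most $Cr_n$, by Lemma 11(a) and the proof of (11) with $\mathcal W(\beta,\mu)\le r_n$.

**Case $R_n=\bar r_n$.** For $0\le j\le J=\lfloor\log_2n\rfloor$, put $x_j=2^j/n$ and $e_j=\bar r_nx_j^{-1/5}$. Choose $\beta_j$ uniform on $2^j$ points, counted with multiplicity, with $\mathcal W(\beta_j,\mu)\le e_j$. Set $\beta=\beta_J$.

By Birkhoff's theorem, some optimal coupling of $\beta_{j-1}$ and $\beta_j$ assigns two children to each atom of $\beta_{j-1}$. We obtain a binary tree of points $y_q$, and we regard each $Y_i$ as a uniform leaf.

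Let $\ell_q$ be the distance from $y_q$ to its parent. Let $\partial_qf$ be the increment of $f$ along this edge divided by $\ell_q$, or zero if $\ell_q=0$. Write $|q|$ for the depth of $q$. The triangle inequality and Lemma 11(a,b) give
$$2^{-j}\sum_{|q|=j}\ell_q^2\le9e_j^2,\qquad2^{-j}\sum_{|q|=j}\|\partial_q\Phi\|^2\le9(1+e_j)^2\le36\,x_j^{-2/5}.$$

Define
$$[f]^2=\sum_{j=1}^Jx_j^{1/2}\,2^{-j}\sum_{|q|=j}(\partial_qf)^2 .$$
Then $\mathbb E_g[f_g]^2\le36\sum_jx_j^{1/10}\le C$.

Let $\pi_q$ be the mass that $\hat\beta_n-\beta$ gives to the leaves below $q$. We have $\mathbb E\pi_q^2\le2^{-|q|}/n$ and $\hat\beta_nf-\beta f=\sum_q\ell_q\pi_q\,\partial_qf$. By Cauchy–Schwarz,
$$\mathbb E\sup_{[f]\le1}|\hat\beta_nf-\beta f|^2\le9\sum_jx_j^{1/2}e_j^2=9\,\bar r_n^2\sum_jx_j^{1/10}\le C\bar r_n^2 .$$
Together with (11) and (12), this proves (iii). ∎

### A.6 Proof of Theorem 6

The certificate (5) improves itself, much as a Poincaré inequality implies exponential tails.

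**Lemma 15.** Let $\beta=(1+h)\alpha$ be a probability measure with $|h|\le2$ and $\alpha|h|\le20\varepsilon$. Then
$$\mathcal W_1(\alpha,\beta)\le C\,\Omega(\alpha,\varepsilon)\sqrt\varepsilon\log(1/\varepsilon).$$

*Proof.* Write $\Omega=\Omega(\alpha,\varepsilon)$. Let $f$ be 1-Lipschitz with $\alpha f=0$. Define the nonincreasing function
$$M(p)=\max\{\alpha(vf)/p:\ 0\le v\le1,\ \alpha v=p\}.$$
For $\varepsilon\le p\le1/2$, take a maximizer $v$ and set
$$\gamma=\sqrt{\frac\varepsilon{2p}},\qquad\alpha'=\Big(1+\gamma\,\frac{v-p}{1-p}\Big)\alpha .$$
This perturbation is admissible in the definition of $\Omega$, and $\alpha'\ge(1+\gamma)v\alpha$.

The measure $(1+\gamma)v\alpha$ has mass $p'=(1+\gamma)p$, and $f$ has average $M(p)$ under it. An optimal coupling carries it to a submeasure of $\alpha$. By Cauchy–Schwarz, the average of $f$ changes by at most $\Omega/\sqrt{p'}$. Therefore
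$$M(p)-M(p')\le\Omega/\sqrt p,\qquad\sqrt{p'}\ge\sqrt p+\sqrt\varepsilon/5 .$$
Iterate from $p=\varepsilon$ until $p>1/2$. The resulting harmonic sum gives
$$M(\varepsilon)\le M(1/2)+C\,\Omega\,\varepsilon^{-1/2}\log(1/\varepsilon).$$
For $p=1/2$ we also have $\sqrt\varepsilon\,M(1/2)=\alpha'f\le\Omega$.

The function $pM(p)$ is concave and vanishes at $p=1$. Hence, for all $p\le\varepsilon$,
$$pM(p)\le2\varepsilon M(\varepsilon)\le C\,\Omega\sqrt\varepsilon\log(1/\varepsilon).$$
Apply this bound to $f$ with $v=h_+/10$, and to $-f$ with $v=h_-/10$. Kantorovich–Rubinstein duality concludes. ∎

Let $B=1$, and work on the event of Theorem 5, with $\rho_*\le C(r_n+\sigma\sqrt\varepsilon)$ and $\sigma=\sigma(\mu)$. Here $V_w(f)=\operatorname{Var}_{P_w}f$. By (5) and Proposition 3, $\Omega(P_w,\varepsilon)\le C\rho$ in the embedded space. Lemmas 12 and 15, together with (6), give
$$\mathcal W_1(P_S,P_{S\cap G})\le C\rho_*\sqrt\varepsilon\log(1/\varepsilon)\le C\big(r_n+\sigma\varepsilon\log(1/\varepsilon)\big).$$

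For a set $I$ of indices, let $Z_I=\sup_f\sum_{i\in I}(f(X_i^\circ)-\mu f)$, the supremum being over 1-Lipschitz $f$. Jensen's inequality gives $\mathbb EZ_I\le\mathbb EZ_{\{1,\dots,n\}}\le nr_n$.

Conditionally on the past, each martingale increment of $Z_I$ is a centered 1-Lipschitz function of one observation. It therefore has sub-exponential norm at most $C\sigma$. By Bernstein's inequality, with probability at least $1-e^{-x}$,
$$Z_I\le nr_n+C\sigma\big(\sqrt{|I|x}+x\big).$$
Apply this to the full set with $x=\log(2/\delta)$. Apply it also to all sets with $|I|\le5\varepsilon n$, with $x=C\varepsilon n\log(1/\varepsilon)$. The total failure probability is at most $\delta$.

Finally, $|S\cap G|\,\mathcal W_1(P_{S\cap G},\mu)\le Z_{\{1,\dots,n\}}+Z_{(S\cap G)^c}$. The theorem follows, because
$$\varepsilon\log(1/\varepsilon)\le C\Big(\tau\log(1/\tau)+\sqrt{\log(2/\delta)/n}\Big).\qquad∎$$

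### A.7 Proofs of Proposition 8 and Corollary 9

Suppose that clean samples from $\mu$ and $\mu'$ can be coupled so that they differ in at most $K_{\mathcal O}$ blocks with probability greater than $2\delta$. On that event, the adversary can turn the first sample into the second. Every estimator then fails under one of the two laws, at half their distance.

**Part (i).** Assume $\Omega(\mu,t)>0$, and choose an admissible $h$ with $W=\mathcal W((1+h)\mu,\mu)\ge\Omega(\mu,t)/2$. Let $\mu'=(1+\gamma h)\mu$, where $\gamma\le1/3$. Proposition 3 with $\rho=W$ gives a critic $f$ with $\mu(hf)\ge W/4$. Its upper bound, applied to $\mu'$, then gives $\mathcal W(\mu',\mu)\ge\gamma W/6$. Also $\mathrm{KL}(\mu'\|\mu)\le\gamma^2t$.

If $K_{\mathcal O}=0$, take $\gamma=1/3$. By the Bretagnolle–Huber inequality, every test errs under one of the two laws with probability at least $\frac14(\delta/2)^{1/9}>\delta$.

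Otherwise take $\gamma=K_{\mathcal O}/(4K)$. Since $Bt\le1$, Pinsker's inequality bounds the total variation between the laws of a block by $\gamma$. Under a maximal coupling of each block, at most $K_{\mathcal O}$ blocks differ with probability at least $3/4$.

For the last claim, let $g\in C_c^\infty$ have variance $1$ under $\mu$. For small $s$, the function $h=\sqrt s\,(g-\mu g)$ is admissible. Taylor's formula gives
$$\sqrt s\le\|\nabla g\|_{L^2(\mu)}\,\Omega(\mu,s)+\tfrac12\|\nabla^2g\|_\infty\,\Omega(\mu,s)^2 .$$
Let $s\to0$ and optimize over $g$.

**Part (ii), first two levels.** By scaling, it suffices to use laws with $\sigma\le2$. Let $\mu$ be the standard exponential law on a coordinate axis, for which $\sigma(\mu)=2$. Put
$$\eta=\frac{\max\{K_{\mathcal O},\log(2/\delta)\}}{8n},\qquad a=\log(1/\eta),\qquad\mu'=\mu(\,\cdot\mid[0,a]).$$
The measure $\mu'$ is the image of $\mu$ under the 1-Lipschitz map $x\mapsto-\log(\eta+(1-\eta)e^{-x})$, so $\sigma(\mu')\le2$.

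Moving the tail of $\mu$ into $[0,a]$ gives $\mathcal W(\mu,\mu')\ge\sqrt{2\eta}$. Comparing means gives $\mathcal W_1(\mu,\mu')\ge\eta\log(1/\eta)$.

Couple the samples so that each observation differs with probability $\eta$. If $K_{\mathcal O}\ge\log(2/\delta)$, at most $K_{\mathcal O}$ observations differ with probability at least $7/8$. Otherwise, none differs with probability at least $(\delta/2)^{1/4}>2\delta$. Both levels follow, since $\eta\ge t/16$ and $\eta\ge\tau/8$.

**Part (ii), third level.** Split $[0,1]^d$ into $k^d$ equal cubes, where $k=\lceil(2n)^{1/d}\rceil$. Their diameter $r=\sqrt d/k$ satisfies $\sqrt d\,n^{-1/d}/3\le r\le1$. Draw independently a uniform point $y_Q$ in each cube $Q$.

Let $Y$ be uniform on $[0,1]^d$, and let $Q(Y)$ be its cube. Let $U$ be uniform on $[0,1]$, and put $Y'=Y+U(y_{Q(Y)}-Y)$. Define $\mu_y$ as the even mixture of the laws of $Y$ and $Y'$. Integration along segments gives
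$$\mathbb E\big(f(Y')-f(Y)\big)^2\le r^2\,\mathbb E\|\nabla f(Y')\|^2 .$$
Since the cube has Poincaré constant $\pi^{-2}$, it follows that $\sigma(\mu_y)^2\le2$.

A clean sample leaves at least half of the cubes unvisited. Given the sample, their points $y_Q$ remain uniform. Let $A_s$ be the $s$-neighborhood of these points, and take $s=r/25$. Any fixed point belongs to $A_s$ with conditional probability at most $(\sqrt{2\pi e}/25)^d\le6^{-5}$.

Hence, with probability at least $1/2$, the estimator gives $A_s$ a mass of at most $1/400$. On the other hand, $\mu_y(A_{s/2})\ge1/200$. A mass of $1/400$ must then travel at least $s/2$, so the error is at least $r/1000$. This occurs with probability at least $1/2$ for some fixed $y$. ∎

**Corollary 9.** The lower bound is Proposition 8(ii).

For the upper bound, [17, Theorem 3.1] states that for $d\ge5$,
$$\mathbb E\,\mathcal W(\hat\mu_m,\mu)\le C\,\big(\mathbb E\|X-\mathbb EX\|^6\big)^{1/6}\,m^{-1/d},$$
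with $C$ independent of $d$. The Poincaré inequality and its exponential concentration bound the moment factor by $C\sigma\sqrt d$. By tensorization, $\operatorname{Var}\mathcal W(\hat\mu_m,\mu)\le\sigma^2/m$.

Thus $r_m\le C\sigma\sqrt d\,m^{-1/d}$ for all $m$, and so $R_n\le\bar r_n\le C\sigma\sqrt d\,n^{-1/d}$. Theorem 5 completes the proof. ∎
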